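# Hold-out and cross-validation in nearly linear time for sparse kernelized least-squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a sparse regularized least-squares predictor with $m$ training examples and $n$ basis vectors. After $O(mn^2)$ training time, the formula of Pahikkala, Suominen and Boberg holds out $h$ examples, together with the basis vectors among them, in $O(hn\min(h,n))$ time. We give an algorithm with the same training complexity whose expected hold-out time is $O(hn+d^\omega)$, up to factors logarithmic in $n$, the inverse accuracy and a condition number. Here $\omega\le 3$ is an exponent of matrix multiplication, and $d\le 2\min(h,n)$ is the number of removed basis vectors plus the total leverage of the removed examples. The values of $d$ add up to $2n$ over the folds of any partition. Hence, up to the same factors, $N$-fold cross-validation takes $O(mn+n^\omega)$ time for every $N$ and every partition. A grid of $c$ regularization parameters takes $O(mn+n^\omega+cm)$ time, up to a further logarithm of its range. The requested accuracy is always attained, and only the running time depends on chance.

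**Keywords** Hold-out · Cross-validation · Regularized least-squares · Kernel methods · Leverage scores · Preconditioning

## 1 Introduction

The subject of this paper is regularized least-squares (RLS), or kernel ridge regression. Given inputs $x_1,\dots,x_m$, labels $y_1,\dots,y_m$ and a parameter $\lambda>0$, the method minimizes

$$\sum_{i=1}^m\big(f(x_i)-y_i\big)^2+\lambda\|f\|_{\mathcal F}^2 \tag{1}$$

over the reproducing kernel Hilbert space $\mathcal F$ of a kernel $k$. *Sparse RLS*, also called the subset of regressors method, restricts the search to the functions

$$f(x)=\sum_{i\in\mathcal B}a_i\,k(x,x_i), \tag{2}$$

where $\mathcal B$ indexes $n$ of the examples, called the basis vectors. Training then takes $O(mn^2)$ time (Rifkin et al. 2003).

Cross-validation (CV) asks for many solutions of this problem, each with a different set of examples held out. Pahikkala et al. (2006) and An et al. (2007) gave short-cuts for ordinary RLS, and Cawley and Talbot (2004) treated leave-one-out CV for sparse RLS. The result closest to ours is Proposition 1 of Pahikkala et al. (2012). After training, it holds out any $h$ examples for any $\lambda$ in $O(hn\min(h,n))$ time, and it also deletes the held-out basis vectors from (2). CV with folds of size $h$ thus costs $O(mn\min(h,n))$ per value of $\lambda$. For $h\ge n$, every new partition and every new $\lambda$ is as expensive as training. Later formulas for ridge regression (Liland et al. 2022; Cao and Stringer 2026) likewise form and solve a dense system for each fold.

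Two general techniques reduce this cost. The first is fast matrix multiplication, whose exponent is now known to be at most $9/4$ (OpenAI 2026; see also Pass 2026). The second is preconditioning with a random sketch (Rokhlin and Tygert 2008; Clarkson and Woodruff 2013), from which the held-out rows can be subtracted. For folds of size $n$, both still spend $n^\omega$ time on each fold, although the fold has only $n^2$ kernel values.

We propose a method that avoids this expense. Below, $\tilde O$ hides powers of $\log n$, and $L$ is logarithmic in the inverse accuracy and in a condition number. After $O(mn^2)$ training time, the method

- holds out any $h$ examples, with their basis vectors, for any $\lambda>0$ in expected time $\tilde O(hnL+d^\omega)$, where $d\le2\min(h,n)$ is defined in (7),
- always attains the requested accuracy and never takes more than $O(hn\min(h,n))$ time,
- performs $N$-fold CV in expected time $\tilde O(mnL+n^\omega)$ for every partition, and in expected time $\tilde O(mnL+n^\omega/N^{\omega-1})$ for a random one, and
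- handles each further value of $\lambda$ in a preprocessed range in $O(mL)$ time.

Thus, once $m\ge n^{\omega-1}$, CV with arbitrary folds is as cheap as leave-one-out CV up to logarithmic factors. The condition reads $m\ge n^2$ with schoolbook multiplication, and $m\ge n^{1.26}$ suffices with the fastest known multiplication. These gains have a price. The closed form is replaced by an answer of prescribed accuracy, the improved time bound is randomized, and the memory grows from $O(mn)$ to $\tilde O(mn+n^{5/2})$.

The natural preconditioner for a hold-out problem is the matrix of the full problem (cf. Avron et al. 2009). It leaves $O(d)$ outlying eigenvalues, which can be extremely small. The usual analysis of Krylov methods charges a pass over the held-out data for each of them. Dereziński and Sidford (2025) remove outliers at an additive cost of the kind we seek, but their outliers are the large singular values. Our main step, Lemma 2, avoids searching for the troublesome directions. During training we attach $O(n\log^2 n)$ vectors to randomly sampled examples. For any fixed hold-out set, the vectors attached to its members capture, with high probability, all the directions that its removal makes poorly determined. We have not found this statement in earlier work.

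The other ingredients are known. We use leverage score sampling and its second-moment analysis (Drineas et al. 2006), deflation and two-level preconditioning (Nicolaides 1987; Xu 1992), and projected iterations for equality constraints (Gould et al. 2001). Spending one stored random sample per round on a shrinking remainder is reminiscent of the graph sketches of Ahn et al. (2012). The conditional lower bounds of Jiang et al. (2023) for dynamic regression involve inserting new rows, so they do not apply here.

Section 2 fixes the notation and lists the results we cite. Section 3 formulates the hold-out problem. Section 4 constructs the data stored during training. Section 5 contains the algorithm, the main result and its consequences for CV. Section 6 compares running times, and Sect. 7 concludes.

## 2 Preliminaries

Let $\mathcal I=\{1,\dots,m\}$ and $2\le n\le m$. A set used as a subscript of a matrix or a vector selects rows, and a second set selects columns. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\mathbf x\|_A^2=\mathbf x^{\mathrm T}A\mathbf x$. The symbols $\preceq$ and $\succ$ refer to the positive semidefinite order.

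We count operations on exact real numbers. Arithmetic, comparisons, elementary functions, table look-ups and random draws have unit cost. We fix any $\omega\in(2,3]$ such that $s\times s$ matrices can be multiplied in $O(s^\omega)$ time. One may take $\omega=3$, or $\omega=\log_27$ (Strassen 1969), or any $\omega>9/4$ (OpenAI 2026; Pass 2026). Our proofs do not depend on the last result.

In $O(s^\omega)$ time one can also invert a nonsingular $s\times s$ matrix and find a maximal independent set of columns of an arbitrary one (Bunch and Hopcroft 1974; Ibarra et al. 1982). Positive definiteness is tested in the same time by recursion on a leading block and its Schur complement.

We use four further results.

**(F1)** Suppose that independent random positive semidefinite $n\times n$ matrices have norms at most $1/\beta$ and that their sum has expectation $I$. Then the sum has an eigenvalue at most $1/2$ with probability at most $ne^{-\beta/8}$ (Tropp 2012, Theorem 1.1 and Remark 5.3).

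**(F2)** If $X$ is a sum of independent indicator variables and $x\ge6\,\mathrm EX$, then $\Pr(X\ge x)\le2^{-x}$ (Mitzenmacher and Upfal 2005, Theorem 4.4).

**(F3)** For each $s\le2n$ one can draw, in $\tilde O(m)$ time, a matrix $S$ with $m$ columns, $O(s\log n)$ rows and $O(\log n)$ nonzero entries per column that has the following property. For any fixed subspace of $\mathbb R^m$ of dimension at most $s$, with probability at least $1-1/(4n)$ all its vectors satisfy

$$\tfrac12\|\mathbf x\|^2\le\|S\mathbf x\|^2\le\tfrac32\|\mathbf x\|^2. \tag{3}$$

This is the embedding of Nelson and Nguyen (2013), as analyzed by Cohen (2016).

**(F4)** Let a function be analytic and bounded in modulus by $M$ inside the ellipse with foci $\pm1$ whose semiaxes add up to $4$. Its interpolant of degree $\nu$ in the Chebyshev points has error at most $\frac43M4^{-\nu}$ on $[-1,1]$. The Lebesgue constant of these points is at most $1+\frac2\pi\ln(\nu+1)\le\nu+1$ (Trefethen 2013, Theorems 8.2 and 15.2).

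## 3 Regularization framework

We adopt the setting of Pahikkala et al. (2012). The kernel matrix $K=(k(x_i,x_j))_{i,j\in\mathcal I}$ is positive definite. Training computes a Cholesky factorization $K_{\mathcal{BB}}=CC^{\mathrm T}$ and an eigendecomposition

$$C^{-1}K_{\mathcal B}(K_{\mathcal B})^{\mathrm T}C^{-\mathrm T}=V\Lambda V^{\mathrm T},$$

where $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and $\sigma_1\ge\dots\ge\sigma_n>0$. Put $Q=C^{-\mathrm T}V$ and $\Phi=(K_{\mathcal B})^{\mathrm T}Q$. Then $Q$ is invertible, $Q^{\mathrm T}K_{\mathcal{BB}}Q=I$ and $\Phi^{\mathrm T}\Phi=\Lambda$. In $O(mn^2)$ time we obtain and store

$$K_{\mathcal B},\quad\Lambda,\quad Q,\quad\Phi,\quad K_{\mathcal B}\mathbf y,\quad\Phi^{\mathrm T}\mathbf y,\quad\|\mathbf y\|. \tag{4}$$

Let $\mathcal H\subset\mathcal I$ be a hold-out set of size $h\ge1$. Write $\overline{\mathcal H}=\mathcal I\setminus\mathcal H$ and $\mathcal E=\mathcal H\cap\mathcal B$. The hold-out predictor $f_{\overline{\mathcal H}}$ minimizes (1), with the sum restricted to $\overline{\mathcal H}$, over the expansions (2) with $\mathbf a_{\mathcal E}=\mathbf 0$. If $\mathcal E=\mathcal B$, the predictor is zero, so we exclude this case. To retain the held-out basis vectors, one sets $\mathcal E=\emptyset$ in all that follows. Terms containing an empty matrix are omitted.

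Substituting $\mathbf a=Q\mathbf w$ turns the problem into

$$\mathbf w^*=\operatorname*{argmin}_{Q_{\mathcal E}\mathbf w=\mathbf 0}\ \big\{\mathbf w^{\mathrm T}G\mathbf w-2\mathbf b^{\mathrm T}\mathbf w\big\}, \tag{5}$$

where

$$\begin{aligned}
G&=\Phi_{\overline{\mathcal H}}^{\mathrm T}\Phi_{\overline{\mathcal H}}+\lambda I=\Lambda+\lambda I-\Phi_{\mathcal H}^{\mathrm T}\Phi_{\mathcal H},\\
\mathbf b&=\Phi_{\overline{\mathcal H}}^{\mathrm T}\mathbf y_{\overline{\mathcal H}}=\Phi^{\mathrm T}\mathbf y-\Phi_{\mathcal H}^{\mathrm T}\mathbf y_{\mathcal H}.
\end{aligned} \tag{6}$$

The vector of hold-out predictions is $f_{\overline{\mathcal H}}(X_{\mathcal H})=\Phi_{\mathcal H}\mathbf w^*$. Pahikkala et al. (2012, Proposition 1 and Corollary 2) compute it exactly from (4) in $O(hn\min(h,n))$ time, for any $\mathcal H$ and $\lambda$. We call their method the *direct formula*.

The matrix $U=\Phi\Lambda^{-1/2}$ has orthonormal columns. Let $\mathbf u_i^{\mathrm T}$ be its $i$th row. The *leverages* $\ell_i=\|\mathbf u_i\|^2$ lie in $[0,1]$ and add up to $n$. We define the *effective size* of $\mathcal H$ as

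$$d(\mathcal H)=|\mathcal H\cap\mathcal B|+\sum_{i\in\mathcal H}\ell_i. \tag{7}$$

It is additive over disjoint sets, and it satisfies $d(\mathcal H)\le2\min(h,n)$ and $d(\mathcal I)=2n$.

For an accuracy $0<\varepsilon\le1$, we put

$$\kappa=1+\sigma_1/\lambda,\qquad L=\ln(2\kappa/\varepsilon).$$

Since $\Phi\Phi^{\mathrm T}=(K_{\mathcal B})^{\mathrm T}K_{\mathcal{BB}}^{-1}K_{\mathcal B}\preceq K$, we have $\kappa\le1+\operatorname{tr}(K)/\lambda$. In particular, an ill-conditioned $K_{\mathcal{BB}}$ does not make $L$ large.

## 4 Caches for sparse regularized least-squares

We now extend the training phase. Nothing in this construction depends on $\mathcal H$, $\lambda$, $\varepsilon$ or the labels.

Let $\beta=\lceil8\ln(4n)\rceil$ and $p_i=\min(1,\beta\ell_i)$. We perform $\beta$ independent rounds. In round $t$, each $i\in\mathcal I$ enters a set $\mathcal R_t$ independently with probability $p_i$. Put

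$$M_t=\sum_{i\in\mathcal R_t}p_i^{-1}\mathbf u_i\mathbf u_i^{\mathrm T}.$$

The round is *accepted* if $|\mathcal R_t|\le4\beta n$ and $M_t\succ\frac12I$. For each accepted round $t$ and each $i\in\mathcal R_t$, we call the vector

$$\Lambda^{-1/2}M_t^{-1}\mathbf u_i$$

an *atom owned by* example $i$. Let $\Psi$ have all the atoms as its columns. There are at most $4\beta^2n$ atoms, and each example owns at most $\beta$.

Let $F$ be the matrix obtained by stacking $Q$ on top of $\Psi^{\mathrm T}$. Let $J_j$ be the diagonal projection onto the first $j$ coordinates of $\mathbb R^n$, and let $q=\lceil\sqrt n\rceil$. We store the following *caches*:

1. the matrices $\Psi$ and $\Phi\Psi$, and the list of atoms owned by each example;
2. for each power of two $s<2n$, an independently drawn matrix $S_s$ from (F3) and the product $S_s\Phi\Psi$;
3. the tables $F\Lambda^\eta J_jF^{\mathrm T}$ for $\eta\in\{-1,0,1\}$, where $j$ is $n$ or a multiple of $q$ in $[0,n]$.

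**Lemma 1** *The caches can be built in $O(mn^2)$ time and occupy $\tilde O(mn+n^{5/2})$ memory. Afterwards, for every $0\le j\le n$ and $\eta\in\{-1,0,1\}$, any $s\times s$ principal submatrix of $F\Lambda^\eta J_jF^{\mathrm T}$ can be obtained in $O(sn+s^\omega)$ time.*

*Proof* We build the caches with Strassen's algorithm, whose exponent is $\omega_0=\log_27<3$. The leverages and the samples take $\tilde O(mn)$ time. An oversized sample is rejected at once. For the other samples, forming, testing and inverting $M_t$ and computing the atoms takes $\tilde O(n^{\omega_0})$ time in total. The product $\Phi\Psi$ takes $\tilde O(mn^{\omega_0-1})$ time. The products $S_s\Phi\Psi$ then take $\tilde O(mn)$ time, because the $S_s$ are sparse.

There are $O(\sqrt n)$ tables, each with $\tilde O(n^2)$ entries. Consecutive tables differ by a product with inner dimension at most $q$, which splits into $\tilde O(n)$ products of $q\times q$ blocks. All tables together therefore take $\tilde O(n^{(3+\omega_0)/2})$ time. Each of these time bounds is $O(mn^2)$, since the hidden factors are powers of $\log n$.

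To obtain a submatrix for an arbitrary $j$, read it from the preceding table and add the contribution of the fewer than $q$ missing coordinates. If $s\le q$, this costs $O(s^2q)=O(sn)$. Otherwise it costs $O(s^\omega)$. □

With schoolbook multiplication alone, the construction takes $\tilde O(mn^2)$ time.

Note that $\|\mathbf w\|_\Lambda=\|\Phi\mathbf w\|$. The next lemma therefore says that a predictor which is small on the retained examples is close, on all examples, to a combination of atoms owned by the removed ones.

**Lemma 2** *Fix $\mathcal H$. With probability at least $1-1/(2n)$, both of the following hold.*

*(i) The members of $\mathcal H$ own at most $6\beta^2(d(\mathcal H)+1)$ atoms.*

*(ii) For every $\mathbf w\in\mathbb R^n$ there is a linear combination $\mathbf x$ of these atoms with*

$$\|\mathbf w-\mathbf x\|_\Lambda\le5\,\|\Phi_{\overline{\mathcal H}}\mathbf w\|. \tag{8}$$

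*Proof* We first study a single round. We have $\mathrm EM_t=I$, since $p_i=0$ only when $\mathbf u_i=\mathbf 0$. A term of $M_t$ with $0<p_i<1$ has norm $1/\beta$. A term with $p_i=1$ is deterministic and can be split into $\beta$ equal terms of norm at most $1/\beta$. By (F1), the condition $M_t\succ\frac12I$ fails with probability at most $1/4$. Also $\mathrm E|\mathcal R_t|\le\beta n$, so by Markov's inequality the size condition fails with probability at most $1/4$. A round is thus rejected with probability at most $1/2$.

Let $D_t$ be the diagonal $m\times m$ matrix with entries $1/p_i$ on $\mathcal R_t$ and zeros elsewhere. For an accepted round define

$$Z_t=M_t^{-1}U^{\mathrm T}D_t,\qquad\Delta_t=Z_t-U^{\mathrm T},$$

so that $Z_tU=I$. For a rejected round put $\Delta_t=0$.

Fix $\mathbf g\in\mathbb R^m$ and let $\mathbf g'=\mathbf g-UU^{\mathrm T}\mathbf g$. In an accepted round $\Delta_t\mathbf g=Z_t\mathbf g'$, and hence $\|\Delta_t\mathbf g\|\le2\|U^{\mathrm T}D_t\mathbf g'\|$ in every round. The vector $U^{\mathrm T}D_t\mathbf g'=\sum_i(D_t)_{ii}\,g_i'\mathbf u_i$ is a sum of independent terms, and its mean is $U^{\mathrm T}\mathbf g'=\mathbf 0$. Adding the variances gives

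$$\mathrm E\|\Delta_t\mathbf g\|^2\le4\sum_{i:\,0<p_i<1}\frac{\ell_i}{p_i}(g_i')^2\le\frac4\beta\|\mathbf g\|^2. \tag{9}$$

This controls one vector at a time. To control a whole subspace, we use the rounds in succession. Let $P$ be the diagonal $m\times m$ projection that sets the coordinates in $\mathcal H$ to zero, and let $\mathcal V_0$ be the column space of $PU$. We define subspaces $\mathcal V_0\supseteq\mathcal V_1\supseteq\dots\supseteq\mathcal V_\beta$, which are used only in the analysis. If round $t$ is rejected, then $\mathcal V_t=\mathcal V_{t-1}$. Otherwise, restrict $\Delta_t$ to $\mathcal V_{t-1}$, and let $\mathcal V_t$ be spanned by the right singular vectors of this restriction whose singular values exceed $4/\sqrt\beta$.

Condition on the first $t-1$ rounds, which determine $\mathcal V_{t-1}$. Applying (9) to an orthonormal basis of $\mathcal V_{t-1}$ shows that the squared singular values of the restriction have expected sum at most $(4/\beta)\dim\mathcal V_{t-1}$. The expected number of them exceeding $16/\beta$ is therefore at most $\frac14\dim\mathcal V_{t-1}$. Allowing for rejection, we get

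$$\mathrm E\dim\mathcal V_t\le\big(\tfrac12+\tfrac14\big)\,\mathrm E\dim\mathcal V_{t-1}.$$

Since $(3/4)^\beta\le e^{-\beta/4}\le(4n)^{-2}$, the probability of $\mathcal V_\beta\ne\{\mathbf 0\}$ is at most $n(3/4)^\beta\le1/(16n)$. The probability that no round is accepted is at most $2^{-\beta}\le(4n)^{-2}$. Finally, the number of atoms in (i) is at most $\sum_t|\mathcal R_t\cap\mathcal H|$. This is a sum of independent indicators with mean at most $\beta^2d(\mathcal H)$, so by (F2) statement (i) fails with probability at most $2^{-6\beta^2}\le(4n)^{-2}$. The three probabilities add up to less than $1/(2n)$.

It remains to prove (ii) when $\mathcal V_\beta=\{\mathbf 0\}$ and some round is accepted. All sums below run over the accepted rounds. Given $\mathbf w$, put $\mathbf v=\Lambda^{1/2}\mathbf w$ and $\mathbf g=PU\mathbf v$, so that $\|\mathbf g\|=\|\Phi_{\overline{\mathcal H}}\mathbf w\|$. There is an orthogonal decomposition $\mathbf g=\sum_t\mathbf g_t$ with $\mathbf g_t\in\mathcal V_{t-1}\cap\mathcal V_t^\perp$. By the definition of $\mathcal V_t$,

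$$\|\Delta_t\mathbf g_t\|\le\frac4{\sqrt\beta}\|\mathbf g_t\|.$$

Choose $\mathbf v_t$ with $PU\mathbf v_t=\mathbf g_t$. The difference $\mathbf v-\sum_t\mathbf v_t$ lies in the kernel of $PU$. After adding it to one of the $\mathbf v_t$, we may assume $\mathbf v=\sum_t\mathbf v_t$. Now $Z_tU=I$ gives

$$\mathbf v_t=Z_t\mathbf g_t+Z_t(I-P)U\mathbf v_t.$$

The last term is a combination of the vectors $M_t^{-1}\mathbf u_i$ with $i\in\mathcal R_t\cap\mathcal H$. Hence $\mathbf x=\Lambda^{-1/2}\sum_tZ_t(I-P)U\mathbf v_t$ is a combination of atoms owned by members of $\mathcal H$. Moreover,

$$\|\mathbf w-\mathbf x\|_\Lambda=\Big\|U^{\mathrm T}\mathbf g+\sum_t\Delta_t\mathbf g_t\Big\|\le\|\mathbf g\|+\frac4{\sqrt\beta}\sum_t\|\mathbf g_t\|\le5\|\mathbf g\|.$$

The last step applies the Cauchy–Schwarz inequality to at most $\beta$ orthogonal vectors. □

## 5 Fast computation of hold-out predictions

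We turn the atoms into a preconditioner for (5). From the atoms owned by members of $\mathcal H$, select a basis of their span by a deterministic rule. Let $Y$ have the selected atoms as its columns. Their number $r$ is at most $\min(n,\beta h)$. Let $S=S_s$ for the least power of two $s\ge r$. With $P$ as in the proof of Lemma 2, put

$$W=SP\Phi Y.$$

We call the caches *good for* $\mathcal H$ if both statements of Lemma 2 hold and $S$ satisfies (3) on the column space of $P\Phi Y$. The matrices $S_s$ are independent of the atoms. By Lemma 2 and (F3), the caches are therefore good for a fixed $\mathcal H$ with probability at least $1-1/n$. This event does not depend on $\lambda$ or $\mathbf y$.

Given $\lambda$, let $J=J_j$, where $j$ is the number of eigenvalues $\sigma_i$ exceeding $\lambda$. The diagonal matrices

$$\Lambda_+=\Lambda J+\lambda(I-J),\qquad\Lambda_-=\lambda J+\Lambda(I-J)$$

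have the entries $\max(\sigma_i,\lambda)$ and $\min(\sigma_i,\lambda)$, respectively. Define

$$\Gamma=W^{\mathrm T}W+Y^{\mathrm T}\Lambda_-Y,\qquad T=\Lambda_+^{-1}+JY\Gamma^{-1}Y^{\mathrm T}J,\qquad\Theta=Q_{\mathcal E}TQ_{\mathcal E}^{\mathrm T}. \tag{10}$$

These matrices are always positive definite, since $Y$ has independent columns and $Q_{\mathcal E}$ has independent rows.

**Lemma 3** *If the caches are good for $\mathcal H$, then $\frac16G\preceq T^{-1}\preceq129\,G$ for every $\lambda>0$.*

*Proof* We have $T=AA^{\mathrm T}$ for $A=(\Lambda_+^{-1/2},\ JY\Gamma^{-1/2})$. The least squared norm of a preimage of $\mathbf w$ under $A$ is $\mathbf w^{\mathrm T}(AA^{\mathrm T})^{-1}\mathbf w$. Therefore

$$\|\mathbf w\|_{T^{-1}}^2=\min\big\{\|\mathbf v\|_{\Lambda_+}^2+\|\mathbf z\|_\Gamma^2:\ \mathbf w=\mathbf v+JY\mathbf z\big\}. \tag{11}$$

Take any decomposition in (11) and put $\mathbf x=Y\mathbf z$. From $G\preceq\Lambda+\lambda I\preceq2\Lambda_+$ we get $\|\mathbf v\|_G^2\le2\|\mathbf v\|_{\Lambda_+}^2$. Using $\Phi_{\overline{\mathcal H}}^{\mathrm T}\Phi_{\overline{\mathcal H}}\preceq\Lambda$ and (3), we also get

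$$\begin{aligned}
\|J\mathbf x\|_G^2&\le2\|\Phi_{\overline{\mathcal H}}\mathbf x\|^2+2\|(I-J)\mathbf x\|_\Lambda^2+\lambda\|J\mathbf x\|^2\\
&\le4\|W\mathbf z\|^2+2\|\mathbf x\|_{\Lambda_-}^2\le4\|\mathbf z\|_\Gamma^2.
\end{aligned}$$

Thus

$$\|\mathbf w\|_G^2\le\big(\sqrt2\,\|\mathbf v\|_{\Lambda_+}+2\|\mathbf z\|_\Gamma\big)^2\le6\big(\|\mathbf v\|_{\Lambda_+}^2+\|\mathbf z\|_\Gamma^2\big),$$

which proves the first inequality.

For the second, write $\xi=\|\Phi_{\overline{\mathcal H}}\mathbf w\|$, and take $\mathbf x=Y\mathbf z$ from Lemma 2(ii). The vector $\mathbf v=\mathbf w-J\mathbf x=J(\mathbf w-\mathbf x)+(I-J)\mathbf w$ satisfies

$$\|\mathbf v\|_{\Lambda_+}^2\le25\xi^2+\lambda\|\mathbf w\|^2.$$

By (8) and the triangle inequality, $\|\Phi_{\overline{\mathcal H}}\mathbf x\|\le6\xi$ and $\|\mathbf x\|_{\Lambda_-}\le5\xi+\sqrt\lambda\,\|\mathbf w\|$. With (3), this gives

$$\|\mathbf z\|_\Gamma^2\le54\xi^2+50\xi^2+2\lambda\|\mathbf w\|^2.$$

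By (11), $\|\mathbf w\|_{T^{-1}}^2\le129\xi^2+3\lambda\|\mathbf w\|^2\le129\|\mathbf w\|_G^2$. □

The algorithm applies $G$ and $T$ to vectors through (6) and (10), without forming either matrix.

---

**Algorithm 1** Hold-out predictions for $\mathcal H$, $\lambda$ and $\varepsilon$

1. Select $Y$, and compute $\mathbf b$, $\Gamma^{-1}$ and $\Theta^{-1}$. Set $\mathbf w_0=\mathbf 0$.
2. For $t=0,1,2,\dots$:
   - compute $\mathbf g_t=\mathbf b-G\mathbf w_t$ and $\boldsymbol\rho_t=\mathbf g_t-Q_{\mathcal E}^{\mathrm T}\Theta^{-1}Q_{\mathcal E}T\mathbf g_t$;
   - if $\sqrt{\sigma_1}\,\|\boldsymbol\rho_t\|\le\varepsilon\lambda\|\mathbf y\|$, return $\Phi_{\mathcal H}\mathbf w_t$;
   - otherwise set $\mathbf w_{t+1}=\mathbf w_t+\frac16T\boldsymbol\rho_t$.
3. As soon as Steps 1 and 2 have used $hn\min(h,n)$ operations without returning, interrupt them and return the result of the direct formula.

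---

The following proposition is our main result.

**Proposition 4** *Suppose that (4) and the caches have been computed, which takes $O(mn^2)$ time. For every hold-out set $\mathcal H$ of size $h$, every $\lambda>0$ and every $0<\varepsilon\le1$, Algorithm 1 returns a vector $\hat{\mathbf f}$ with*

$$\|\hat{\mathbf f}-f_{\overline{\mathcal H}}(X_{\mathcal H})\|\le\varepsilon\|\mathbf y\| \tag{12}$$

*in $O(hn\min(h,n))$ time, whatever the random choices made in training. For fixed $\mathcal H$, $\lambda$ and $\varepsilon$, its running time is*

$$O\big(hnL\log n+d(\mathcal H)^\omega\log^7n\big) \tag{13}$$

*both in expectation and with probability at least $1-1/n$.*

*Proof* We first verify (12), then bound the number of iterations, and finally count operations.

*Accuracy.* Step 3 is exact, so only Step 2 needs attention. The definition of $\Theta$ gives $Q_{\mathcal E}T\boldsymbol\rho_t=\mathbf 0$. Hence all iterates, and all errors $\mathbf e_t=\mathbf w^*-\mathbf w_t$, lie in $\ker Q_{\mathcal E}$. By optimality in (5), the vector $\mathbf b-G\mathbf w^*$ lies in the column space of $Q_{\mathcal E}^{\mathrm T}$. The same is then true of $\boldsymbol\rho_t-G\mathbf e_t$, which is consequently orthogonal to $\mathbf e_t$. It follows that

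$$\lambda\|\mathbf e_t\|^2\le\mathbf e_t^{\mathrm T}G\mathbf e_t=\mathbf e_t^{\mathrm T}\boldsymbol\rho_t\le\|\mathbf e_t\|\,\|\boldsymbol\rho_t\|.$$

Thus $\|\Phi_{\mathcal H}\mathbf e_t\|\le\sqrt{\sigma_1}\,\|\boldsymbol\rho_t\|/\lambda$, and the stopping test implies (12). This argument does not require good caches.

*Number of iterations.* Assume from now on that the caches are good for $\mathcal H$. Put

$$\Pi=I-TQ_{\mathcal E}^{\mathrm T}\Theta^{-1}Q_{\mathcal E}.$$

This is a projection onto $\ker Q_{\mathcal E}$. Since $T^{-1}\Pi$ is symmetric, the projection is orthogonal for the inner product given by $T^{-1}$. From $\Pi TQ_{\mathcal E}^{\mathrm T}=0$ we obtain

$$T\boldsymbol\rho_t=\Pi TG\mathbf e_t,\qquad\mathbf e_{t+1}=\Pi\big(I-\tfrac16TG\big)\mathbf e_t.$$

The matrix $TG$ is self-adjoint for the same inner product, and by Lemma 3 its eigenvalues lie in $[1/129,6]$. Therefore

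$$\|\mathbf e_t\|_{T^{-1}}\le e^{-t/774}\|\mathbf w^*\|_{T^{-1}},\qquad\|\boldsymbol\rho_t\|_T=\|T\boldsymbol\rho_t\|_{T^{-1}}\le6\|\mathbf e_t\|_{T^{-1}}.$$

Next,

$$\|\mathbf w^*\|_G^2=\mathbf b^{\mathrm T}\mathbf w^*=\mathbf y_{\overline{\mathcal H}}^{\mathrm T}\Phi_{\overline{\mathcal H}}\mathbf w^*\le\|\mathbf y\|\,\|\mathbf w^*\|_G,$$

so $\|\mathbf w^*\|_{T^{-1}}\le\sqrt{129}\,\|\mathbf y\|$. Also $T\succeq\Lambda_+^{-1}\succeq(\sigma_1+\lambda)^{-1}I$. Combining these estimates gives

$$\frac{\sqrt{\sigma_1}}\lambda\|\boldsymbol\rho_t\|\le69\,\kappa\,e^{-t/774}\|\mathbf y\|.$$

Unless it is interrupted, Step 2 therefore stops after $O(L)$ iterations.

*Cost of Step 1.* Let $s$ be $|\mathcal E|$ plus the number of atoms owned by members of $\mathcal H$. Then $s\le(\beta+1)h$, and Lemma 2(i) gives $s=O((d(\mathcal H)+1)\log^2n)$. These atoms and the set $\mathcal E$ index $s$ rows of $F$. By Lemma 1, we obtain the corresponding principal submatrices of $F\Lambda^\eta JF^{\mathrm T}$ and $F\Lambda^\eta F^{\mathrm T}$, for all three values of $\eta$, in $O(sn+s^\omega)$ time.

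One of these submatrices contains the Gram matrix of the atoms. A maximal independent set of its columns identifies $Y$ in $O(s^\omega)$ time. The matrices

$$Y^{\mathrm T}\Lambda_-Y,\qquad Q_{\mathcal E}\Lambda_+^{-1}Q_{\mathcal E}^{\mathrm T},\qquad Q_{\mathcal E}JY$$

are linear combinations of blocks of the same submatrices.

To form $W$, read $S\Phi Y$ from the second cache. For each $i\in\mathcal H$, subtract the product of the $i$th column of $S$ and the $i$th row of $\Phi Y$, which is in the first cache. This takes $O((r^2+hr)\log n)$ time. Since $W$ has $O(r\log n)$ rows, computing $W^{\mathrm T}W$ takes $O(r^\omega\log n)$ time. We then obtain $\Gamma^{-1}$, the matrix

$$\Theta=Q_{\mathcal E}\Lambda_+^{-1}Q_{\mathcal E}^{\mathrm T}+(Q_{\mathcal E}JY)\,\Gamma^{-1}(Q_{\mathcal E}JY)^{\mathrm T}$$

and its inverse in $O(s^\omega)$ time. The vector $\mathbf b$ takes $O(hn)$ time. Step 1 thus costs

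$$O(hn\log n+s^\omega\log n)=O\big(hn\log n+d(\mathcal H)^\omega\log^7n\big),$$

where we used $2\omega+1\le7$ and $\log^7n=O(n)$.

*Total cost.* Multiplying a vector by $G$, $\Phi_{\mathcal H}$, $Q_{\mathcal E}$, $Q_{\mathcal E}^{\mathrm T}$ or $\Theta^{-1}$ takes $O(hn)$ time. Multiplying by $T$ takes $O(n+rn)=O(hn\log n)$ time. With good caches, the uninterrupted Steps 1 and 2 therefore finish within the bound (13).

If Step 3 intervenes, it costs at most a constant times the work already done. So (13) holds whenever the caches are good, and the bound $O(hn\min(h,n))$ holds always. The caches fail to be good with probability at most $1/n$, and this case contributes $O(hn)$ to the expectation. □

We now apply the proposition to CV. Partitions are assumed to be chosen independently of the random choices in the caches. The running times exclude training, and the predictions of every fold satisfy (12). Replacing $\varepsilon$ by $\varepsilon/\sqrt N$ gives the same error bound for the vector of all $m$ predictions.

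**Corollary 5** *For every partition into $N$ folds of size at most $h$, the CV predictions can be computed in expected time*

$$\tilde O\big(mnL+n\min(h,n)^{\omega-1}\big),$$

*which is at most $\tilde O(mnL+n^\omega)$. For a uniformly random partition into folds whose sizes differ by at most one, the expected time is*

$$\tilde O\big(mnL+n^\omega/N^{\omega-1}\big).$$

*Proof* Sum (13) over the folds $\mathcal H_1,\dots,\mathcal H_N$. Their sizes add up to $m$, and

$$\sum_jd(\mathcal H_j)^\omega\le2n\max_jd(\mathcal H_j)^{\omega-1}\le2n\big(2\min(h,n)\big)^{\omega-1}.$$

This proves the first claim.

For a random fold $\mathcal H$, write $d(\mathcal H)=\sum_{i\in\mathcal H}\gamma_i$, where $0\le\gamma_i\le2$ and $\sum_{i\in\mathcal I}\gamma_i=2n$. Any $j$ distinct indices all belong to $\mathcal H$ with probability at most $(|\mathcal H|/m)^j$. Let $\mu=2n|\mathcal H|/m\le4n/N$. Expanding the cube gives

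$$\mathrm E\,d(\mathcal H)^3\le\mu^3+6\mu^2+4\mu\le(\mu+2)^3.$$

By Jensen's inequality, $\mathrm E\,d(\mathcal H)^\omega\le(\mu+2)^\omega$. The sum over the folds is $O(n^\omega/N^{\omega-1}+N)$, and $N\le m$. □

A grid of regularization parameters does not require a separate run for each value. Interpolation in $\lambda$ was used as a heuristic by Liland et al. (2022), and polynomial approximations of the ridge path were developed by Wang and Pilanci (2022). Combining this idea with Proposition 4 gives the following bound.

**Corollary 6** *Let $\lambda_1<\dots<\lambda_c$ be positive, and define $\kappa$ and $L$ using $\lambda_1$. For every partition, the CV predictions for all $c$ values can be computed in expected time*

$$\tilde O\Big(\big(1+\ln(\lambda_c/\lambda_1)\big)\,L\,(mnL+n^\omega)\Big)+O(cmL).$$

*Proof* Fix a fold $\mathcal H$. Let the columns of $A$ be an orthonormal basis of $\ker Q_{\mathcal E}$, and put $B=\Phi_{\overline{\mathcal H}}A$. By (5), the predictions for the parameter $\zeta$ are

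$$\varphi(\zeta)=\Phi_{\mathcal H}A\,(B^{\mathrm T}B+\zeta I)^{-1}B^{\mathrm T}\mathbf y_{\overline{\mathcal H}}.$$

This function is analytic for $\operatorname{Re}\zeta>0$. There we have $x/|x^2+\zeta|\le1/(2\sqrt{\operatorname{Re}\zeta})$ for all $x\ge0$, so the singular value decomposition of $B$ gives

$$\|\varphi(\zeta)\|\le\frac{\sqrt{\sigma_1}}{2\sqrt{\operatorname{Re}\zeta}}\|\mathbf y\|.$$

Cover $[\lambda_1,\lambda_c]$ by $O(1+\ln(\lambda_c/\lambda_1))$ intervals $[\mu,2\mu]$ with $\mu\ge\lambda_1$. When the ellipse of (F4) is transferred to such an interval, it lies in the half-plane $\operatorname{Re}\zeta\ge7\mu/16$. Inside it, $\|\varphi(\zeta)\|\le\sqrt\kappa\,\|\mathbf y\|$. Applying (F4) to the inner product of $\varphi$ with each real unit vector shows that some degree $\nu=O(L)$ gives interpolation error at most $\varepsilon\|\mathbf y\|/2$.

Compute the $\nu+1$ node values by Proposition 4 with accuracy $\varepsilon/(2(\nu+1))$. This changes $L$ only by a constant factor. By the bound on the Lebesgue constant, it adds at most $\varepsilon\|\mathbf y\|/2$ to the error. Corollary 5 bounds the cost of each node over all folds. The barycentric formula then evaluates the interpolants of all folds at one grid point in $O(m\nu)$ time. □

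The preconditioner can also be shared between several outputs.

**Corollary 7** *Suppose that (4) is stored for $v$ label vectors. For every partition and every $\lambda$, the CV predictions for all of them can be computed in expected time $\tilde O(vmnL+n^\omega)$.*

*Proof* The matrices in (10) and the event that the caches are good do not depend on the labels. For each fold, compute $\Gamma^{-1}$ and $\Theta^{-1}$ once. Then compute $\mathbf b$ and run Step 2 for each label vector. Interrupt after $vhn\min(h,n)$ operations in total, and in that case use the direct formula $v$ times. The proof of Proposition 4 gives expected time $\tilde O(vhnL+d(\mathcal H)^\omega)$ per fold. Sum this as in Corollary 5. □

## 6 Speed comparisons

We compare asymptotic bounds with the strongest alternatives known to us that accept both $\mathcal H$ and $\lambda$ after training. Throughout, $L$ is taken to be polylogarithmic in $n$.

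The first alternative evaluates the direct formula with fast rectangular multiplication. For $h=n^\alpha$ with $0<\alpha\le1$, its main task is the product of an $h\times n$ and an $n\times h$ matrix. The bound of Amanov et al. (2026, Theorem 1.2; see also Uznański 2026) gives $n^{1+\alpha+\alpha^2/4+o(1)}$ time for this product.

The second alternative stores a sketch of $\Phi$, subtracts the held-out rows and builds a new $n\times n$ preconditioner. This routine use of sketching takes $\tilde O(hnL+n^\omega)$ time per hold-out set, and hence $\tilde O(mnL+Nn^\omega)$ time for CV.

Even for the largest possible $d(\mathcal H)$, Proposition 4 has the exponent $\max(1+\alpha,9\alpha/4)$ in the limit $\omega\to9/4$. For every $0<\alpha<1$ this is strictly smaller than the exponents of both alternatives, because it is below $9/4$ and

$$1+\alpha+\frac{\alpha^2}4-\frac{9\alpha}4=\frac{(1-\alpha)(4-\alpha)}4>0.$$

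For CV, Corollary 5 removes the factor $N$ from the term $Nn^\omega$. Table 1 gives three examples.

**Table 1** Exponents of $n$ in the running time after training, for worst-case data and folds. Arbitrarily small positive additions to the exponents are omitted.

| Method | One set, $h=n^{4/5}$ | CV, $m=n^{5/4}$, $h=n$ | CV, $m=n^2$, $h=n$ |
|---|---|---|---|
| Direct formula | 2.6 | 3.25 | 4 |
| Direct formula, fast multiplication | 1.96 | 2.5 | 3.25 |
| Subtraction from a sketch | 2.25 | 2.5 | 3.25 |
| Algorithm 1 | 1.8 | 2.25 | 3 |
| Size of the held-out kernel data ($hn$ or $mn$) | 1.8 | 2.25 | 3 |

In the last column, Algorithm 1 attains the exponent $3$ already with schoolbook multiplication, for which the other methods have the exponent $4$.

There are also cases without a gain. For leave-one-out CV at a single $\lambda$, the direct formula already takes $O(mn)$ time, although Corollary 6 improves on it for large grids. For a constant number of folds, subtraction from a sketch matches our bound. Finally, if $\lambda$ is fixed in advance and $m^2$ memory is acceptable, tabulating the hat matrix offers a different trade-off that favors small hold-out sets.

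## 7 Conclusion

We have reduced the hold-out complexity of sparse RLS from $O(hn\min(h,n))$ to an expected $\tilde O(hnL+d(\mathcal H)^\omega)$. Training still takes $O(mn^2)$ time, the regularization parameter may be chosen afterwards, and held-out basis vectors are removed. Since effective sizes add up to $2n$ over a partition, all folds together cost $\tilde O(mnL+n^\omega)$, however the examples are grouped.

The results are operation counts in exact arithmetic. We have not optimized the constants, analyzed rounding errors or run experiments, and we do not prove a matching lower bound. It remains open whether caches of comparable size can give the time bound (13) for all hold-out sets simultaneously.
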